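\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The exact region common to Spearman's rho\\ and all weighted Gini's gammas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gini's gamma averages a copula uniformly over the two diagonals of the unit square. We ask how much of its disagreement with Spearman's rho remains when the uniform weight is replaced by an arbitrary symmetric one. We determine the intersection of the exact rho--gamma regions over all such weights. Its upper boundary consists of a line segment and an algebraic arc, and each of its points is attained by one copula for all weights at once. It follows that two copulas with the same diagonal and opposite diagonal sections differ in rho by at most $(\sqrt{273}-9)/16$, and that this bound is attained. A multiple of one explicit weighted gamma predicts rho with the least worst-case error among all functions of the two sections. We also find a weighted gamma uniformly closest to rho, the best sign thresholds, and a sharp bound on Pearson's correlation over all common symmetric margins with finite variance. The proof solves a transport problem with a continuum of constraints on the signs of the centred ranks. Its optimizers switch infinitely often along a geometric sequence of intervals, and the optimal weights are read off from the dual solution.
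\end{abstract}

\section{Introduction}\label{sec:intro}

Two rank correlations can assess the same dependence structure quite differently, and their exact region records how far they can disagree. Such regions are known for Kendall's tau and Spearman's rho \cite{SPT}, for rho and Spearman's footrule \cite{AR}, and for some triples of coefficients \cite{KLMS}. Ansari, Rockel and Steinma\ss{}l \cite{ARS} recently determined the region of Spearman's rho and Gini's gamma,
\[
\rho(C)=12\int_{[0,1]^2}C(u,v)\de u\de v-3,\qquad
\gamma(C)=4\int_0^1\{C(u,u)+C(u,1-u)\}\de u-2,
\]
over the class $\CC$ of bivariate copulas. They showed that $|\rho-\gamma|$ can reach $0.3440\ldots$ and that $\rho$ can reach $0.3320\ldots$ when $\gamma=0$.

This disagreement has two possible sources. Gamma sees only the two diagonals of the copula, and it weights their points in one particular way. In this paper we separate the two effects by asking which part of the rho--gamma region survives every change of weight.

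The relevant coefficients are the generalized Gini's gammas of Koike and Hofert \cite{KH}. For $0<u\le1/2$ and a probability measure $\nu$ on $(0,1/2]$, which we call a \emph{weight}, put
\begin{equation}\label{eq:weighted}
\begin{aligned}
\beta_u(C)&=\frac{C(u,u)+C(u,1-u)+C(1-u,u)+C(1-u,1-u)-1}{2u},\\
\gamma_\nu(C)&=\int\beta_u(C)\de\nu(u).
\end{aligned}
\end{equation}
Among the affine measures of concordance studied in \cite{EMT}, the \emph{weighted gammas} $\gamma_\nu$ are exactly those whose generating measure lies on the two diagonals \cite[Theorem~4.4]{KH}. Gini's gamma corresponds to the density $8u$, and Blomqvist's beta to the point mass at $1/2$. We determine
\begin{equation}\label{eq:region}
\Omega_*=\bigcap_\nu\Omega_\nu,\qquad\text{where}\qquad
\Omega_\nu=\{(\rho(C),\gamma_\nu(C)):C\in\CC\}.
\end{equation}
To our knowledge, this set has not been considered before.

Call a copula \emph{balanced at level $g$} if $\gamma_\nu(C)=g$ for every weight $\nu$. The Fr\'echet--Hoeffding bounds $M$ and $W$ and the independence copula are balanced at the levels $1$, $-1$ and $0$. For $0\le g\le1$, set
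\begin{equation}\label{eq:sigma}
k(g)=\frac98+\frac{g(5-4g)^2}{24(2-g)^3},\qquad
\sigma(g)=\sqrt{k(g)^2+3}-k(g),
\end{equation}
and let
\[
r_*=\frac{\sigma(0)}4=\frac{\sqrt{273}-9}{32}=0.23508\ldots.
\]
The boundary function is
\begin{equation}\label{eq:R}
R(g)=\begin{cases}
g+(1+g)\,r_*,&-1\le g\le0,\\[1mm]
g+(1-g)\,\dfrac{4g(2-g)+3(1-g)^2\sigma(g)}{4(3-2g)},&0\le g\le1.
\end{cases}
\end{equation}

\begin{theorem}[The region common to all weights]\label{thm:main}
We have
\begin{equation}\label{eq:main}
\Omega_*=\{(r,g):-1\le g\le1,\ -R(-g)\le r\le R(g)\}.
\end{equation}
This set is compact, convex and centrally symmetric. Moreover:
\begin{enumerate}[(i)]
\item For every $(r,g)\in\Omega_*$, some copula is balanced at level $g$ and has Spearman's rho $r$.
\item For every $g\in[-1,1)$, there are an explicit weight $\nu_g$ with bounded density and a constant $c_g>0$ such that
\begin{equation}\label{eq:support}
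|\rho(C)-c_g\gamma_{\nu_g}(C)|\le R(g)-c_g\,g\qquad\text{for all }C\in\CC.
\end{equation}
\item For $-1<g<1$, exactly one exchangeable and radially symmetric copula is balanced at level $g$ and has Spearman's rho $R(g)$. No shuffle of $M$ with finitely many pieces is balanced at level $g$ and has this value of rho.
\end{enumerate}
\end{theorem}

Table~\ref{tab:comparison} compares the resulting constants with those of the classical weight. The theorem also has a consequence in which no weight appears. Copulas with prescribed diagonal and opposite diagonal sections were constructed in \cite{DDU}, and one may ask how precisely these two functions determine rho. Proposition~\ref{prop:sections} shows that they confine it to an interval of length $2r_*=0.4701\ldots$, and that no smaller length works for all pairs of sections.

\begin{table}[ht]
\centering
\caption{Sharp constants for Gini's gamma and their best values over all weights. The best weight depends on the criterion, and in the last row on $g$.}
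\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Criterion & Classical weight \cite{ARS} & Best weight\\
\midrule
Largest $|\rho|$ when gamma vanishes & $0.3320\ldots$ & $0.2350\ldots$\\
Largest absolute gamma when $\rho=0$ & $0.2785\ldots$ & $0.1903\ldots$\\
Largest distance between rho and gamma & $0.3440\ldots$ & $\approx0.2485$\\
Least $1-\rho$ when gamma equals $g\uparrow1$ & $\sim\frac32(1-g)^2$ & $\sim2(1-g)^2$\\
\bottomrule
\end{tabular}
\end{table}

We start from the sign--magnitude decomposition of \cite{ARS}. For $(U,V)\sim C$, let $X$ and $Y$ be the smaller and the larger of $|2U-1|$ and $|2V-1|$, and let $S=\sgn\{(2U-1)(2V-1)\}$. Then $\rho(C)=3\,\E[SXY]$ and $\gamma(C)=2\,\E[SX]$. As in \cite{AR,ARS}, we prove optimality by exhibiting a dual potential that is tight on the proposed coupling. In those papers a single moment is prescribed. Here the whole signed distribution of $X$ is prescribed, so the multiplier is an unknown function $w$, and the dual inequality reads
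\begin{equation}\label{eq:dual}
|xy-w(x)|\le f(x)+f(y),\qquad 0\le x\le y\le1.
\end{equation}
To produce a weight, $w$ must also be nondecreasing.

Our extremizers have $Y=X$ when $S=-1$, and $Y=T(X)$ for a nondecreasing map $T$ when $S=1$. A monotone coupling of a minimum with a maximum also underlies the diagonal copulas of \cite{FN}, which were applied to the rho--footrule problem in \cite{TST}. The main difficulty is to decide where the negative signs go. For $0\le g<1$ they occupy a geometric sequence of intervals accumulating at zero, a pattern reminiscent of Fuller's phenomenon in optimal control \cite{ZB}. This self-similarity reduces the problem to one quadratic equation.

Section~\ref{sec:parameters} introduces the parameters and states the consequences of the theorem. Section~\ref{sec:construction} constructs the extremal copulas. Section~\ref{sec:proof} constructs the dual solution and completes the proofs.

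\section{Boundary parameters and consequences}\label{sec:parameters}

\subsection{The scale ratio and the switching points}

Fix $g\in[0,1)$ and put
\[
\theta=\frac{g}{2-g}\in[0,1),\qquad n=1-\theta,\qquad m=1+3\theta,
\]
\[
\Delta=4-n^2=3+2\theta-\theta^2,\qquad
N=m(12n+\theta m)=12+\theta(5-3\theta)^2.
\]
The scale ratio $q$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:q}
192\,q(2+q)=N(1-q^2).
\end{equation}
Since $k(g)=1+N/96$, the substitution $q=(1-\sigma)/(1+\sigma)$ turns \eqref{eq:q} into $\sigma^2+2k(g)\sigma-3=0$. Hence
\begin{equation}\label{eq:qsigma}
\sigma(g)=\frac{1-q}{1+q}.
\end{equation}
Finally, define
\begin{equation}\label{eq:pab}
t=\frac{1-q}{8},\qquad p=\frac{n(mt-nq)}{\Delta},\qquad
a=nq+\theta p,\qquad b=a+6nt.
\end{equation}
The negative signs will be placed on
\[
J=\bigcup_{i\ge0}[q^ia,q^ib],
\]
and the map $T$ will jump at the points $q^ip$. The next lemma shows that these points and intervals alternate.

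\begin{lemma}[Order of the switching points]\label{lem:order}
We have $q<1/20$ and
\[
0<qb<p<a<b<p/q<1.
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $\theta(5-3\theta)^2\le500/81$. Thus $384q<N<19$, and $q<1/20$. By \eqref{eq:q},
\[
\frac qt=\frac{N(1+q)}{24(2+q)}\in\Bigl(\frac N{48},\frac N{44}\Bigr).
\]
The two expressions for $N$ give $12nm\le N\le12m$. Therefore $nmt<4q$ and $mt>11q/3$.

The first of these inequalities yields $p<q$, and hence $a-p=n(q-p)>0$. The second yields
\[
p>nq\,\frac{11/3-n}{4-n^2}>\frac56\,nq>0,
\]
because $5n^2-6n+2>0$. Since $b=\theta p+n(3+q)/4$, we obtain
\[
qb<qp+\frac{3(3+q)}{10}\,p=\frac{9+13q}{10}\,p<p.
\]
Together with $a<b$, these estimates prove the claim.
\end{proof}

\subsection{Four consequences}

In Theorem~\ref{thm:main}(ii), a single weight $\nu_*$ will serve for all $g\le0$, with $c_g=1+r_*$. It satisfies
\begin{equation}\label{eq:star}
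|\rho(C)-(1+r_*)\gamma_{\nu_*}(C)|\le r_*\qquad\text{for all }C\in\CC.
\end{equation}
No other use of the sections $\delta_C(u)=C(u,u)$ and $\omega_C(u)=C(u,1-u)$ gives a smaller worst-case error.

\begin{proposition}[Recovering rho from the two diagonals]\label{prop:sections}
We have
\[
\max\{|\rho(C)-\rho(D)|:C,D\in\CC,\ \delta_C=\delta_D,\ \omega_C=\omega_D\}
=\frac{\sqrt{273}-9}{16}.
\]
Consequently, every real-valued function $\Phi$ of the two sections satisfies
\[
\sup_{C\in\CC}|\rho(C)-\Phi(\delta_C,\omega_C)|\ge r_*,
\]
and the function $(1+r_*)\gamma_{\nu_*}$ attains equality.
\end{proposition}

The same weight minimizes both sign thresholds.

\begin{corollary}[Best sign thresholds]\label{cor:signs}
The coefficients $\rho(C)$ and $\gamma_{\nu_*}(C)$ are nonzero and of equal sign whenever
\[
|\rho(C)|>r_*\qquad\text{or}\qquad
|\gamma_{\nu_*}(C)|>\frac{\sqrt{273}-15}{8}=0.1903\ldots.
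\]
Neither threshold can be lowered for any weight.
\end{corollary}

If gamma is to approximate rho without rescaling, an optimal weight comes from the curved part of the boundary.

\begin{proposition}[A closest weighted gamma]\label{prop:closest}
We have
\[
\min_\nu\max_{C\in\CC}|\rho(C)-\gamma_\nu(C)|=\max_{0\le g\le1}\{R(g)-g\}.
\]
Any maximizer $g_1$ on the right lies in $(0,1)$, and $\nu_{g_1}$ attains the minimum on the left.
\end{proposition}

Numerical evaluation of \eqref{eq:R} gives a maximum of about $0.2485$, at $g_1\approx0.25$.

Lastly, the extremal copulas settle the corresponding question when the uniform scores in rho are also allowed to vary. Let $\mathcal F$ be the class of nondegenerate symmetric distribution functions with finite variance. For $F\in\mathcal F$ and $(U,V)\sim C$, write $\rho_F(C)=\operatorname{Cor}(F^{-1}(U),F^{-1}(V))$.

\begin{proposition}[All symmetric margins]\label{prop:pearson}
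For $-1\le g\le1$,
\[
\sup\{\rho_F(C):F\in\mathcal F,\ C\in\CC,\ \gamma_\nu(C)\le g\text{ for all }\nu\}
=\begin{cases}
(1+4g)/3,&g\le1/5,\\
\sqrt{g(2-g)},&g\ge1/5.
\end{cases}
\]
The supremum is unchanged if $C$ is required to be balanced at level $g$.
\end{proposition}

In particular, if all weighted gammas vanish, then $|\rho_F|\le1/3$ for every $F\in\mathcal F$, and $1/3$ is the best constant. The four statements are proved in Section~\ref{sec:consequences}.

\section{Ordered magnitudes and self-similar copulas}\label{sec:construction}

We first express the weighted gammas through $(S,X,Y)$, and then specify the law of this triple for the extremizers. Throughout, $\lambda$ is Lebesgue measure on $[0,1]$.

\subsection{Signs, magnitudes and weights}

The following lemma combines \cite[Lemma~3.1]{ARS} with \cite[Lemma~4.3]{KH}. We include the short proof.

\begin{lemma}[Representation]\label{lem:representation}
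The law of a triple $(S,X,Y)$ with $S\in\{-1,1\}$ and $0\le X\le Y\le1$ arises from a copula if and only if
\begin{equation}\label{eq:margins}
\PP(X\in\cdot\,)+\PP(Y\in\cdot\,)=2\lambda.
\end{equation}
It then arises from exactly one exchangeable and radially symmetric copula. For every copula $C$,
\begin{equation}\label{eq:moments}
\rho(C)=3\,\E[SXY],\qquad 2u\,\beta_u(C)=\E[S\one_{\{X>1-2u\}}].
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{eq:margins} is necessary because $|2U-1|$ and $|2V-1|$ are uniform. Conversely, let $(A,B)$ be $(X,Y)$ or $(Y,X)$ according to an independent fair coin. By \eqref{eq:margins}, $A$ and $B$ are uniform. With a further independent fair sign $\varepsilon$, the variables $U=(1+\varepsilon A)/2$ and $V=(1+\varepsilon SB)/2$ are uniform and induce the given triple.

Almost surely, the triple determines the orbit of $(U,V)$ under the group generated by $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(1-u,1-v)$. Our construction is uniform on each orbit, so it gives the only invariant law.

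The first identity in \eqref{eq:moments} restates $\rho(C)=12\,\E[UV]-3$. For the second, note that $\{X>1-2u\}$ consists of the four corner squares of side $u$. The two squares with $S=1$ have masses $C(u,u)$ and $C(1-u,1-u)+2u-1$. The two with $S=-1$ have masses $u-C(u,1-u)$ and $u-C(1-u,u)$.
\end{proof}

By \eqref{eq:margins}, the laws of $X$ and $Y$ are absolutely continuous. Let $d_+$ and $d_-$ be the densities of $\PP(S=1,X\in\cdot\,)$ and $\PP(S=-1,X\in\cdot\,)$. It follows from \eqref{eq:moments} that
\begin{equation}\label{eq:balanced}
C\text{ is balanced at level }g\quad\Longleftrightarrow\quad d_+-d_-=g\ \text{ almost everywhere}.
\end{equation}

\begin{lemma}[From multipliers to weights]\label{lem:weights}
Let $w\colon[0,1]\to\mathbb R$ be Lipschitz and nondecreasing, with $w(0)=0$ and $c=3\int_0^1w(x)\de x>0$. Then
\begin{equation}\label{eq:density}
\de\nu(u)=\frac{12u\,w'(1-2u)}{c}\de u
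\end{equation}
defines a weight, and $3\,\E[Sw(X)]=c\,\gamma_\nu(C)$ for every copula $C$.
\end{lemma}

\begin{proof}
Fubini's theorem and \eqref{eq:moments} give
\[
3\,\E[Sw(X)]=3\int_0^1w'(x)\,\E[S\one_{\{X>x\}}]\de x
=\int_0^{1/2}12u\,w'(1-2u)\,\beta_u(C)\de u.
\]
Taking $C=M$ shows that $\nu$ has mass one.
\end{proof}

\subsection{The transport map}

Fix $g\in[0,1)$. Define $T(0)=0$ and, recursively,
\begin{equation}\label{eq:T}
T(x)=\begin{cases}
b+\theta(x-p)+\frac13\lambda([a,b]\cap[0,x]),&p<x\le1,\\[1mm]
q\,T(x/q),&0<x\le p.
\end{cases}
\end{equation}
The recursion is well defined because $p/q<1$.

\begin{lemma}[Properties of the map]\label{lem:T}
The map $T$ is nondecreasing and satisfies $x\le T(x)\le1$. Moreover,
\begin{equation}\label{eq:top}
T(p)=a,\qquad T(p+)=b,\qquad T(x)=1-\theta(1-x)\quad\text{for }b\le x\le1.
\end{equation}
It takes no value in the interior of $J$, and it sends the measure with density $\theta+\frac13\one_J$ to the restriction of $\lambda$ to $[0,1]\setminus J$.
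\end{lemma}

\begin{proof}
For $x\ge b$, equation \eqref{eq:pab} gives $T(x)=nq+8nt+\theta x=n+\theta x$. This applies to $x=p/q$ by Lemma~\ref{lem:order}, so $T(p)=nq+\theta p=a$. This proves \eqref{eq:top}.

By scaling, $T$ jumps from $q^ia$ to $q^ib$ at $q^ip$. Between the jumps it is continuous and piecewise affine. Its slope is $\theta+\frac13\one_J$, because $J\cap(p,1]=[a,b]$. Monotonicity and the claim about the range follow. A change of variables on each interval of continuity gives the image measure.

Finally, $T(x)\ge b\ge x$ on $(p,b]$, and $T(x)\ge x$ on $[b,1]$ by \eqref{eq:top}. Scaling extends this inequality to $(0,p]$.
\end{proof}

\subsection{The extremal copulas}

\begin{definition}[The family $C_g$]\label{def:family}
For $0\le g<1$, let $C_g$ be the exchangeable and radially symmetric copula with
\[
d_-=\frac{2-g}{3}\,\one_J,\qquad d_+=g+d_-,\qquad
Y=\begin{cases}X,&S=-1,\\T(X),&S=1.\end{cases}
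\]
Put $C_1=M$, and $C_g=(1+g)C_0-gW$ for $-1\le g<0$.
\end{definition}

To see that the first part defines a copula, note that $d_+=(2-g)(\theta+\frac13\one_J)$. By Lemma~\ref{lem:T}, the sum of the laws of $X$ and $Y$ has density
\[
2d_-+d_++(2-g)(1-\one_J)=2.
\]
Thus the total mass is one and \eqref{eq:margins} holds. By \eqref{eq:balanced}, every $C_g$ is balanced at level $g$.

\begin{example}[All weighted gammas vanish]\label{ex:zero}
For $g=0$ we have $q=(\sqrt{273}-16)/17=0.0307\ldots$, $a=q$ and $b=(3+q)/4$. To sample the triple of $C_0$, choose a block $[q^{i+1},q^i]$ with probability equal to its length. Draw $X$ uniformly from the lower three quarters of the block, and draw an independent fair sign $S$. If $S=-1$, put $Y=X$. If $S=1$, let $Y$ be the image of $X$ under the increasing affine map onto the top quarter of the block. Summing over the blocks gives
\[
\rho(C_0)=\frac{3(1-q)(5+11q)}{64(1+q+q^2)}=r_*.
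\]
The same recipe with the single block $[0,1]$ gives the slightly smaller value $15/64=0.234375$.
\end{example}

\section{The dual solution and proof of exactness}\label{sec:proof}

We obtain $f$ and $w$ from the pair of conjugate convex functions associated with $T$. Feasibility will follow from the sign of a single function, which is concave between consecutive jumps of $T$.

\subsection{The switching function}

Fix $g\in[0,1)$ and define, on $[0,1]$,
\[
\psi(x)=\int_0^xT(z)\de z,\qquad
\varphi(y)=\max_{0\le x\le1}\{xy-\psi(x)\}.
\]
Both functions are convex, nondecreasing and Lipschitz, and they vanish at zero. They satisfy Young's inequality
\begin{equation}\label{eq:young}
\psi(x)+\varphi(y)\ge xy.
\end{equation}
Equality holds when $y=T(x)$. For $0<x<1$, it holds exactly when $T(x-)\le y\le T(x+)$. Since $T(x)\ge x$, every maximizer in the definition of $\varphi(y)$ is at most $y$. Hence
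\begin{equation}\label{eq:slopes}
\varphi'(x)\le x\le\psi'(x)\qquad\text{almost everywhere}.
\end{equation}
The recursion \eqref{eq:T} gives
\begin{equation}\label{eq:scaling}
\psi(qx)=q^2\psi(x)\quad(x\le p/q),\qquad
\varphi(qy)=q^2\varphi(y)\quad(y\le a/q).
\end{equation}
For the second identity, observe that $T(p/q)=a/q$ and $T(p)=a$. The maxima defining $\varphi(y)$ and $\varphi(qy)$ may therefore be restricted to $[0,p/q]$ and $[0,p]$, respectively.

The parameters in Section~\ref{sec:parameters} were chosen to make \eqref{eq:top} and the following lemma hold.

\begin{lemma}[Sign of the switching function]\label{lem:H}
The function $H(x)=\psi(x)-3\varphi(x)-x^2$ is positive in the interior of $J$, zero at the points $q^ia$ and $q^ib$, and negative on $(0,1]\setminus J$. Moreover,
\begin{equation}\label{eq:phi1}
\varphi(1)=\frac{16\theta+3n^2\sigma(g)}{8\Delta}.
\end{equation}
\end{lemma}

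\begin{proof}
Write $\ell=b-a=6nt$ and $j=a-p$.

\emph{The values of $\varphi$.}
On $(p,1]$, the function $\varphi(T(x))=xT(x)-\psi(x)$ has derivative $xT'(x)$ outside $\{a,b\}$. Hence $\varphi(T(x))=K+\theta x^2/2$ on $[b,1]$ for some constant $K$. Taking $x=1$ and $x=p/q$, and using \eqref{eq:scaling}, we find
\begin{equation}\label{eq:K}
\varphi(1)=K+\frac\theta2,\qquad\varphi(a)=q^2K+\frac{\theta p^2}{2}.
\end{equation}
Since $\varphi'=p$ on $(a,b)$, we also have
\[
\varphi(T(b))-\varphi(a)=p\ell+\int_p^bxT'(x)\de x
=p\ell+\frac{\theta(b^2-p^2)}2+\frac{b^2-a^2}6.
\]
Comparison yields $(1-q^2)K=\ell\{p+(a+b)/6\}$. By \eqref{eq:pab},
\[
p+\frac{a+b}6=\frac{n\{(12+16\theta)t+4\theta q\}}{3\Delta}
=\frac{n\{12t+2\theta(1+q)\}}{3\Delta}.
\]
As $1-q^2=8t(1+q)$, it follows that
\begin{equation}\label{eq:Kvalue}
K=\frac{n^2}{\Delta}\Bigl(\frac{3t}{1+q}+\frac\theta2\Bigr).
\end{equation}
Together with \eqref{eq:qsigma} and $n^2+\Delta=4$, this proves \eqref{eq:phi1}.

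\emph{The zero at $a$.}
Equality in \eqref{eq:young} at $(p,a)$ gives $\psi(p)=pa-\varphi(a)$, and \eqref{eq:T} gives $\psi(a)-\psi(p)=jb+\theta j^2/2$. Using \eqref{eq:K}, we obtain
\[
H(a)=j\ell+\frac\theta2(j^2-4p^2)-4q^2K.
\]
From \eqref{eq:pab},
\[
j=\frac{n(4q-nmt)}{\Delta},\qquad j^2-4p^2=\frac{n^2(4q^2-m^2t^2)}{\Delta}.
\]
Inserting these expressions and \eqref{eq:Kvalue}, we get
\begin{align*}
\frac{\Delta}{n^2}H(a)
&=6t(4q-nmt)-\frac{\theta m^2t^2}2-\frac{12q^2t}{1+q}\\
&=t\Bigl\{\frac{12q(2+q)}{1+q}-\frac{N(1-q)}{16}\Bigr\}.
\end{align*}
This vanishes by \eqref{eq:q}.

\emph{The zero at $b$.}
On $(a,b)$ we have $H'(x)=T(x)-3p-2x$, and $T$ has slope $m/3$. Therefore
\[
H(b)-H(a)=\ell\Bigl(\theta j+\frac{m\ell}6-3p-a\Bigr)
=\ell\,(mnt-n^2q-\Delta p)=0.
\]

\emph{The sign.}
On $(p,1]$, the map $T$ is continuous with slopes at most $4/3$. Thus $\psi(x)-x^2$ is strictly concave on $[p,1]$. Since $\varphi$ is convex, $H$ is strictly concave there as well. It is consequently positive on $(a,b)$ and negative on $[p,1]\setminus[a,b]$. By \eqref{eq:scaling}, $H(qx)=q^2H(x)$ for $x\le p/q$. The intervals $(q^ip,q^{i-1}p]$, $i\ge1$, cover $(0,p]$, so the sign pattern extends as claimed.
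\end{proof}

\subsection{The potentials and the supporting inequalities}

Write $H_+$ and $H_-$ for the positive and negative parts of $H$, and define
\begin{equation}\label{eq:potentials}
\begin{aligned}
f(x)&=\varphi(x)+\tfrac13H_+(x)&&=\max\Bigl\{\varphi(x),\frac{\psi(x)-x^2}3\Bigr\},\\
\wl(x)&=\psi(x)-f(x)&&=\min\Bigl\{\psi(x)-\varphi(x),\frac{2\psi(x)+x^2}3\Bigr\},\\
\wu(x)&=x^2+2f(x)&&=\max\Bigl\{x^2+2\varphi(x),\frac{2\psi(x)+x^2}3\Bigr\}.
\end{aligned}
\end{equation}
Then $\wu-\wl=H_-$. By Lemma~\ref{lem:H}, the two multipliers agree on $J$, where they are positive, and $\wl<\wu$ on $(0,1]\setminus J$. Both are Lipschitz and vanish at zero. The right-hand expressions in \eqref{eq:potentials}, together with \eqref{eq:slopes}, show that both are nondecreasing. Hence Lemma~\ref{lem:weights} applies to each of them.

\begin{lemma}[Dual feasibility]\label{lem:dual}
For $0\le x\le y\le1$,
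\begin{equation}\label{eq:two}
xy-\wl(x)\le f(x)+f(y),\qquad \wu(x)-xy\le f(x)+f(y).
\end{equation}
If $x\in(0,1)$ is a continuity point of $T$, the first inequality is an equality exactly when $y=T(x)$, and the second exactly when $y=x$. In particular, \eqref{eq:dual} holds for both $w=\wl$ and $w=\wu$.
\end{lemma}

\begin{proof}
The slack in the first inequality is
\[
\{\psi(x)+\varphi(y)-xy\}+\tfrac13H_+(y).
\]
Both terms are nonnegative. Since $T$ avoids the interior of $J$, we have $H_+(T(x))=0$. The equality statement thus follows from that for \eqref{eq:young}.

The slack in the second inequality is $f(y)-f(x)+x(y-x)$. Both claims about it follow once we show that
\begin{equation}\label{eq:almost}
f(y)-f(x)\ge-\tfrac13x(y-x).
\end{equation}
If $f(x)=\varphi(x)$, then $f(y)\ge\varphi(y)\ge f(x)$. Otherwise $x\in(q^ia,q^ib)$ for some $i$, and we put $z=\min(y,q^ib)$. As $f(q^ib)=\varphi(q^ib)$, the previous case gives $f(y)\ge f(z)$. On $[x,z]$ we have $T\ge q^ib\ge z$, so
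\[
3\{f(z)-f(x)\}=\psi(z)-\psi(x)-(z^2-x^2)\ge-x(z-x)\ge-x(y-x).
\]
This proves \eqref{eq:almost}. The last assertion of the lemma follows from $\wl\le\wu$.
\end{proof}

We can now specify the optimal weights. For $0<g<1$, take $f$ and $w=\wl$ as constructed at level $g$. For $-1\le g\le0$, take $f$ and $w=\wu$ as constructed at level $0$, and let $T$ and $J$ also refer to level $0$. In both cases, put $c_g=3\int_0^1w(x)\de x$ and let $\nu_g$ be the weight \eqref{eq:density}. Write $\nu_*=\nu_0$.

\begin{theorem}[Optimal weights]\label{thm:support}
For $-1\le g<1$, we have $\rho(C_g)=R(g)$, and \eqref{eq:support} holds. For $g\le0$, we have $c_g=1+r_*$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:representation}, \ref{lem:weights} and~\ref{lem:dual} give, for every copula $C$,
\begin{equation}\label{eq:weak}
|\rho(C)-c_g\gamma_{\nu_g}(C)|=3\,\bigl|\E[S\{XY-w(X)\}]\bigr|
\le3\,\E[f(X)+f(Y)]=6\int_0^1f(x)\de x.
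\end{equation}

\emph{Contact.}
Let $0\le g<1$ and $C=C_g$. On $\{S=-1\}$ we have $Y=X\in J$, so $w(X)=\wu(X)$. On $\{S=1\}$ we have $Y=T(X)$ and $w(X)=\wl(X)$. For $g=0$, this last identity holds because $X\in J$ almost surely. Lemma~\ref{lem:dual} now shows that
\begin{equation}\label{eq:contact}
S\{XY-w(X)\}=f(X)+f(Y)\qquad\text{almost surely}.
\end{equation}
Hence the right-hand side of \eqref{eq:weak} equals $\rho(C_g)-c_gg$.

\emph{The value.}
We use the homogeneity of the cost. Put $I=\E[SXY]$ under $C_g$. By \eqref{eq:contact}, \eqref{eq:margins}, \eqref{eq:balanced} and integration by parts,
\begin{align*}
I=\int_0^1\{2f(x)+gw(x)\}\de x
&=2f(1)+gw(1)-\int_0^1x\{2f'(x)+gw'(x)\}\de x\\
&=2f(1)+gw(1)-\E[Xf'(X)+Yf'(Y)+SXw'(X)].
\end{align*}
All derivatives exist almost surely, since $X$ and $Y$ have densities. On $\{S=1\}$ we have $f'(X)+w'(X)=\psi'(X)=Y$. There also $Y\notin J$ almost surely, so $f'(Y)=\varphi'(Y)=X$. On $\{S=-1\}$ we have $Y=X$ and $2f'(X)-w'(X)=-2X$. In both cases the expression inside the expectation equals $2SXY$. Therefore
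\[
\rho(C_g)=3I=2f(1)+gw(1).
\]
Now $f(1)=\varphi(1)$, and $T(1)=1$ gives $\wl(1)=1-2\varphi(1)$. Since $gw(1)=g\wl(1)$ also when $g=0$, we obtain
\[
\rho(C_g)=g+2(1-g)\varphi(1).
\]
This equals $R(g)$ by \eqref{eq:phi1} and the identities
\[
\frac\theta\Delta=\frac{g(2-g)}{4(3-2g)},\qquad\frac{n^2}{\Delta}=\frac{(1-g)^2}{3-2g}.
\]

\emph{Nonpositive levels.}
At level zero we have shown that $6\int_0^1f(x)\de x=r_*$. For $g\le0$, the formula $\wu(x)=x^2+2f(x)$ therefore gives $c_g=1+r_*$. Thus $R(g)-c_gg=r_*$, and \eqref{eq:weak} is \eqref{eq:support}. Finally, $\rho(C_g)=(1+g)r_*+g$ by Definition~\ref{def:family}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Part (ii) is contained in Theorem~\ref{thm:support}.

\emph{The region and part (i).}
Let $C^-$ be the copula of $(U,1-V)$. Passing to $C^-$ reverses $S$ and preserves $(X,Y)$, so it changes the signs of $\rho$ and of every $\gamma_\nu$. These coefficients are also affine in $C$. Hence every $\Omega_\nu$, and therefore $\Omega_*$, is convex and centrally symmetric.

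Let $(r,g)\in\Omega_*$. If $g<1$, then $(r,g)\in\Omega_{\nu_g}$, and \eqref{eq:support} gives $r\le R(g)$. For $g=1$ this bound is trivial. Central symmetry gives $r\ge-R(-g)$.

Conversely, $C_g$ and $(C_{-g})^-$ are both balanced at level $g$, and their values of rho are $R(g)$ and $-R(-g)$. Their mixtures are balanced at level $g$ and attain every intermediate value. This proves \eqref{eq:main} and (i). Compactness follows from the continuity of $R$.

\emph{Part (iii).}
Let $-1<g<1$, and let $C$ be any copula that is balanced at level $g$ with $\rho(C)=R(g)$. The two sides of \eqref{eq:contact} then have the same expectation, so \eqref{eq:dual} forces \eqref{eq:contact} to hold under $C$. Since $\wl\le w\le\wu$, Lemma~\ref{lem:dual} implies that, almost surely,
\[
Y=T(X),\ w(X)=\wl(X)\ \text{ on }\{S=1\},\qquad
Y=X,\ w(X)=\wu(X)\ \text{ on }\{S=-1\}.
\]
Outside $J$ we have $\wl<\wu$ almost everywhere. Hence $d_-=0$ there if $g>0$, and $d_+=0$ there if $g\le0$. On $J$, condition \eqref{eq:margins} reads $d_++2d_-=2$, because $T$ avoids the interior of $J$. Together with $d_+-d_-=g$, this gives, almost everywhere,
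\begin{equation}\label{eq:forced}
d_-=\frac{2-g}3\quad\text{on }J,\qquad d_-=\max(-g,0)\quad\text{outside }J.
\end{equation}
The law of $(S,X,Y)$ is thus determined, and uniqueness follows from Lemma~\ref{lem:representation}.

The two values in \eqref{eq:forced} differ, so $d_-$ has infinitely many jumps. For a shuffle with finitely many pieces, $[0,1]$ splits into finitely many intervals on which $S$ is constant and $X$ is an affine function of $U$ with slope $\pm2$. Its density $d_-$ therefore has only finitely many steps, and $C$ cannot be such a shuffle.
\end{proof}

\subsection{Proofs of the consequences}\label{sec:consequences}

\begin{proof}[Proof of Proposition~\ref{prop:sections}]
Copulas with the same two sections have the same $\gamma_{\nu_*}$. By \eqref{eq:star}, their values of rho differ by at most $2r_*$.

The copula $C_0$ is radially symmetric and has $d_+=d_-$. For each $u\le1/2$, it therefore gives equal mass to the four corner squares of side $u$, and $C_0^-$ gives them the same masses. By the formulas in the proof of Lemma~\ref{lem:representation}, these masses determine both sections. Thus $C_0$ and $C_0^-$ share their sections, while their values of rho are $r_*$ and $-r_*$. Any $\Phi$ has an error of at least $r_*$ at one of these two copulas, and \eqref{eq:star} gives the final claim.
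\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signs}]
Both implications follow from \eqref{eq:star}, because $r_*/(1+r_*)=(\sqrt{273}-15)/8$. By \eqref{eq:main}, the points $(r_*,0)$ and $(0,-r_*/(1+r_*))$ belong to every $\Omega_\nu$. Hence no weight admits a smaller threshold.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closest}]
Evaluating at the copulas $C_g$ shows that the error of every weight is at least $\max_{0\le g\le1}\{R(g)-g\}$.

Lemma~\ref{lem:order} and \eqref{eq:qsigma} give $\sigma(1/4)>9/10$, so $R(1/4)-1/4>0.245$. This exceeds the endpoint values $r_*$ and $0$. A maximizer $g_1$ therefore lies in $(0,1)$, where $R$ is smooth, and $R'(g_1)=1$. Applying \eqref{eq:support} at level $g_1$ to the copulas $C_g$ shows that $g\mapsto R(g)-c_{g_1}g$ is also maximal at $g_1$. Thus $c_{g_1}=1$, and \eqref{eq:support} becomes
\[
|\rho(C)-\gamma_{\nu_{g_1}}(C)|\le R(g_1)-g_1.\qedhere
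\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pearson}]
After standardizing $F$, we have $F^{-1}(u)=\sgn(2u-1)\,h(|2u-1|)$ almost everywhere, where $h\ge0$ is nondecreasing and $\int_0^1h^2=1$. Every such $h$ occurs, and
\[
\rho_F(C)=\E[S\,h(X)h(Y)].
\]

\emph{The bound.}
Suppose that $\gamma_\nu(C)\le g$ for all $\nu$. Each nonempty set $\{h^2>z\}$ is an interval ending at $1$. By \eqref{eq:moments}, $\E[S\one_{\{h(X)^2>z\}}]\le g\,\lambda(h^2>z)$. Integrating over $z>0$ gives $\E[Sh(X)^2]\le g$.

Let $1/3\le s\le1$ and $\kappa=(1-s^2)/(2s)$, so that $0\le\kappa\le1+s$. For $0\le\xi\le\eta$,
\[
|\xi\eta-\kappa\xi^2|\le\frac s2(\xi^2+\eta^2).
\]
Indeed, one direction is equivalent to $(\xi-s\eta)^2\ge0$, and the other follows from $\kappa\xi^2-\xi\eta\le(\kappa-1)\xi^2\le s\xi^2$. Taking $\xi=h(X)$ and $\eta=h(Y)$ and using \eqref{eq:margins}, we obtain
\[
\rho_F(C)\le s+\frac{1-s^2}{2s}\,g.
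\]
The choices $s=1/3$ for $g\le1/5$ and $s=\sqrt{g/(2-g)}$ for $g\ge1/5$ give the stated bound.

\emph{Sharpness.}
Let $1/5\le g<1$ and $0<\alpha<1/2$, and take $h(x)$ proportional to $(1-x)^{-\alpha}\one_{\{x>b\}}$. Under $C_g$, we have $d_+=g$ and $d_-=0$ on $(b,1)$. By \eqref{eq:top}, $1-Y=\theta(1-X)$ on $\{X>b\}$. Hence
\[
\rho_F(C_g)=g\,\theta^{-\alpha}\longrightarrow\sqrt{g(2-g)}\qquad\text{as }\alpha\uparrow\tfrac12.
\]
For $g\le1/5$, the bound is the line joining its values at $-1$ and $1/5$, so it is approached by mixtures of $W$ and $C_{1/5}$. For $g=1$, it is attained by $M$. All copulas used here are balanced at level $g$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR}
J.~Ansari and M.~Rockel.
The exact Spearman rho--footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation.
Preprint, arXiv:2608.20176, 2026.

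\bibitem{ARS}
J.~Ansari, M.~Rockel and S.~Steinma\ss{}l.
The exact region determined by Spearman's rho and Gini's gamma.
Preprint, arXiv:2609.19890, 2026.

\bibitem{DDU}
B.~De Baets, H.~De Meyer and M.~\'Ubeda-Flores.
Constructing copulas with given diagonal and opposite diagonal sections.
\emph{Comm. Statist. Theory Methods}, 40:828--843, 2011.

\bibitem{EMT}
H.~H. Edwards, P.~Mikusi\'nski and M.~D. Taylor.
Measures of concordance determined by $D_4$-invariant measures on $(0,1)^2$.
\emph{Proc. Amer. Math. Soc.}, 133:1505--1513, 2005.

\bibitem{FN}
G.~A. Fredricks and R.~B. Nelsen.
Copulas constructed from diagonal sections.
In \emph{Distributions with Given Marginals and Moment Problems}, pages 129--136. Kluwer, Dordrecht, 1997.

\bibitem{KH}
T.~Koike and M.~Hofert.
Matrix compatibility and correlation mixture representation of generalized Gini's gamma.
arXiv:2011.09053, version of 2022.

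\bibitem{KLMS}
D.~Kokol Bukov\v{s}ek, P.~Lazi\'c, B.~Moj\v{s}kerc and N.~Stopar.
The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau.
\emph{J. Comput. Appl. Math.}, 486:117639, 2026.

\bibitem{SPT}
M.~Schreyer, R.~Paulin and W.~Trutschnig.
On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$.
\emph{J. R. Stat. Soc. Ser. B}, 79:613--633, 2017.

\bibitem{TST}
M.~Tschimpke, M.~Schreyer and W.~Trutschnig.
Revisiting the region determined by Spearman's $\rho$ and Spearman's footrule $\phi$.
arXiv:2404.00398, 2024.

\bibitem{ZB}
M.~I. Zelikin and V.~F. Borisov.
\emph{Theory of Chattering Control}.
Birkh\"auser, Boston, 1994.

\end{thebibliography}
\end{document}
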